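# The Scaling Limit of Pooled Online Independent Component Analysis from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online independent component analysis (ICA) with $n$ sources in dimension $n$ and no initial information. The sources are sub-exponential, with kurtoses bounded away from zero. The learning rule is a stochastic gradient method on the orthogonal group whose outputs are pooled into two groups. It is preconditioned when the kurtoses differ. For whitened data and step size $\tau/n^2$, with $\tau$ a sufficiently high power of $1/\log n$, we prove that the dynamics decouples: the position of each source between the two pools follows $\dot m=m(1-m^2)$. The uninformative state is left abruptly after about $n^2\log n/(2\tau)$ steps, and the empirical measure of the positions converges to an explicit solution of a PDE. For constant $\tau$ and symmetric sources of common kurtosis $\kappa$, we show that the critical step size for leaving this state is exactly $\kappa^2/2$. Finally, $O(\log n)$ copies of the rule and a read-out step recover all sources of any invertible mixture in one pass, from $n^2\operatorname{polylog}n$ samples. The exponent 2 matches the known low-degree barrier for batch algorithms.

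## 1 Introduction

Online gradient rules are among the standard methods for ICA [2, 3]. Wang and Lu [1] described the high-dimensional dynamics of such a rule by a PDE, for one non-Gaussian feature in a Gaussian background. They found that, with the cubic nonlinearity, the uninformative solution is stable at every step size. Their limit therefore describes learning only when the initial estimate is already correlated with the feature. They also proposed using decoupled limits to design algorithms with optimal computational and statistical trade-offs.

This paper gives a scaling limit that starts from a random matrix and involves all $n$ sources, and then uses it to design such an algorithm. The change to the usual rule is that all outputs share one scalar signal, the energy difference between two pools. We assume throughout that the sources are sub-exponential with kurtoses bounded away from zero.

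- For whitened data and step sizes polylogarithmically below $n^{-2}$, we determine the trajectory of every source, from the random start to saturation (Theorem 1).
- At step sizes of order $n^{-2}$, for whitened symmetric sources of equal kurtosis, we find the exact stability threshold and escape rate (Theorem 2).
- For any invertible mixing matrix, we recover all sources in one pass, with $n^2\operatorname{polylog}n$ samples and $O(n^2\log n)$ stored real numbers (Theorem 3).

Genç, Demir and Doğan [4] extended [1] to finitely many components, again from an informative start. Basalyga and Rattray [5] predicted that a random start costs the Hebbian rule order $n^3$ samples for symmetric sources. Ben Arous, Gheissari and Jagannath [6] established this exponent for one hidden direction with information exponent four. When all sources are non-Gaussian, Ge et al. [7] gave a polynomial bound for noisy gradient descent, and Li and Jordan [8] recovered one component from about $n^4$ samples.

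In the batch setting, Auddy and Yuan [9] showed that about $n^2$ samples suffice in polynomial time and are needed by low-degree polynomial algorithms. Ricci, Bardone and Goldt [10] reached $n^2$ online for a single non-Gaussian direction by smoothing the loss, following [11]. Smoothing draws its signal from a partial trace of the fourth cumulant. When all $n$ sources have the same kurtosis, that partial trace is a multiple of the identity and carries no information. Our results include this case.

Several ingredients have a long history. Energy pooling comes from independent subspace analysis [13]. The linearization of our rule is a stochastic power iteration for the cumulant operator used in JADE [14], and the preconditioner is the inverse of Cardoso's fourth-order matrix [15]. The noise-free motion of a subspace is solved as for Oja's flow [16]. A logarithmic delay before an abrupt transition also occurs in online PCA [12]. Vempala and Xiao [17] used repeated splitting of the sources in batch ICA, and our read-out is a prefix search in the manner of Goldreich and Levin [18].

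Our theorems concern the pooled rule. We make no claim about the classical entrywise rule, and at constant $\tau$ we analyze the escape but not the saturation that follows it.

Section 2 defines the model and the rule, and Section 3 states the convergence results. Section 4 explains the decoupling and derives the recovery algorithm. All proofs are in the appendix.

**Notations and Conventions.** The index $k$ counts iterations, and $a,b$ label sources. We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $[G,S]=GS-SG$. The dimension $n$ is even.

## 2 Data model and online ICA

The observations are
$$
y_k=\Xi c_k,\qquad \Xi=[\xi_1,\dots,\xi_n]\in\mathbb R^{n\times n}.
$$
The vectors $c_k$ are i.i.d. and have independent coordinates with mean zero and variance one. For fixed constants $C_0,\kappa_0>0$, we assume
$$
(\mathbb E|c_{k,a}|^p)^{1/p}\le C_0p\quad(p\ge1),\qquad \kappa_a:=\mathbb Ec_{k,a}^4-3,\qquad|\kappa_a|\ge\kappa_0. \tag{1}
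$$
Until Section 4 the matrix $\Xi$ is orthogonal, as in [1].

The estimate is an orthogonal matrix $X_k$, with $X_0$ Haar distributed and independent of everything else. Put $\epsilon_i=1$ for $i\le n/2$ and $\epsilon_i=-1$ otherwise. These signs divide the outputs $u=X_k^Ty$ into two pools. Define
$$
S_k=X_k\operatorname{diag}(\epsilon)X_k^T,\qquad m_{k,a}=\xi_a^TS_k\xi_a\in[-1,1].
$$
Thus $S_k$ is a reflection of trace zero, and $m_{k,a}=\pm1$ exactly when $\xi_a$ lies in the span of one pool. The update is
$$
X_{k+1}=\exp\Big(\frac{\tau}{2n^2}[G_k,S_k]\Big)X_k, \tag{2}
$$
with one of two choices of $G_k$.

**The basic rule.** If all kurtoses equal $\kappa$, take $G_k=\kappa^{-1}(y_k^TS_ky_k)\,y_ky_k^T$. Then (2) reads
$$
X_{k+1}=X_k\exp\Big(\frac{\tau}{2n^2}(uf^T-fu^T)\Big),\qquad f_i=\kappa^{-1}\epsilon_iu_i\sum_j\epsilon_ju_j^2 .
$$
This is the usual multi-unit rule with $f_i$ in place of $\pm u_i^3$. It is stochastic gradient ascent on
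$$
\frac1{4\kappa}\mathbb E\Big(\sum_j\epsilon_ju_j^2\Big)^2=\frac n{2\kappa}+\frac14\sum_am_a^2 .
$$

**The preconditioned rule.** For general kurtoses, fix a symmetric matrix $\Gamma$ close to $\Gamma_*=\sum_a\kappa_a^{-1}\xi_a\xi_a^T$. Each step takes three fresh samples $y,y',y''$ and sets
$$
z=\frac{y'+y''}{\sqrt2},\qquad q(v)=v^T\Gamma S_kv-\operatorname{tr}(\Gamma S_k),\qquad G_k=2q(y)yy^T-2q(z)zz^T. \tag{3}
$$
For this rule we also allow a whitening error: the samples may be $(I+F)\Xi c$, for a fixed $F$ with $\|F\|\le n^{-1/2}$.

In both cases the rotation acts on at most four dimensions, so a step costs $O(n^2)$ operations.

## 3 Main convergence results

We measure time by $t=k\tau/n^2$. Let
$$
\mu_t(m)=\frac{me^t}{\sqrt{1+m^2(e^{2t}-1)}}
$$
be the solution of $\dot\mu=\mu(1-\mu^2)$ started at $m$.

**Theorem 1.** *Assume (1), and fix $A\ge1$. There is $B=B(A,C_0,\kappa_0)$ such that the following holds for large $n$, with $\delta=(\log n)^{-B}$. Let $1/n\le\tau\le\delta^2$. Run either the basic rule, or the preconditioned rule with $\|\Gamma-\Gamma_*\|\le\delta$. With probability at least $1-n^{-A}$,*
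$$
\max_a|m_{k,a}-\mu_t(m_{0,a})|\le(\log n)^{-A}\qquad\text{whenever }t\le T:=\tfrac12\log n+A\log\log n. \tag{4}
$$
*In particular, at time $t=\frac12\log(n/2)+s$ with $s\in\mathbb R$ fixed, the empirical measure of $(m_{k,a})_{a\le n}$ converges weakly in probability to the law of*
$$
\frac{ge^s}{\sqrt{1+g^2e^{2s}}},\qquad g\sim\mathcal N(0,1).
$$

The limiting density is
$$
P_s(m)=\frac{e^{-s}}{\sqrt{2\pi}\,(1-m^2)^{3/2}}\exp\Big(-\frac{e^{-2s}m^2}{2(1-m^2)}\Big),
$$
and it solves
$$
\partial_sP_s(m)=-\partial_m\big[m(1-m^2)P_s(m)\big]. \tag{5}
$$
It does not depend on the source distributions.

**Example 1.** The quality of the separation is $\|m_k\|^2/n$. Its limit is $\mathbb E[g^2e^{2s}/(1+g^2e^{2s})]$, which increases from 0 to 1 as $s$ crosses the real line. The whole transition takes $O(n^2/\tau)$ steps and comes after a plateau of $n^2\log n/(2\tau)$ steps.

At constant $\tau$, the gradient noise competes with the instability.

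**Theorem 2.** *Run the basic rule on symmetric sources satisfying (1), with $\kappa$ and $\tau>0$ fixed. Put $\tau_c=\kappa^2/2$ and $\beta=1-\tau/\tau_c$. For each $A\ge1$ there are $B,C$ such that, for large $n$, the following holds with probability at least $1-n^{-A}$.*

*(a) If $\tau<\tau_c$, then $e^{\beta t}\le\|m_k\|\le(\log n)^Ce^{\beta t}$ as long as $e^{\beta t}\le\sqrt n(\log n)^{-B}$.*

*(b) If $\tau>\tau_c$, then $\|m_k\|\le(\log n)^C$ for all $k\le n^A$.*

**Example 2.** In case (a), the quality $\|m_k\|^2/n$ first reaches $(\log n)^{-3B}$ after
$$
(1+o(1))\,\frac{n^2\log n}{2\tau(1-2\tau/\kappa^2)}
$$
samples. The best constant step is $\tau=\kappa^2/4$, which gives $(4+o(1))\,n^2\log n/\kappa^2$.

## 4 Insights given by the scaling limit

By Theorem 1, each source performs gradient descent in the one-dimensional potential
$$
E(m)=\tfrac14m^4-\tfrac12m^2 .
$$
A random start places it at distance about $n^{-1/2}$ from the local maximum. There the force is linear in $m$, whereas the force in [1] is cubic in the overlap. A linear force can overcome the linear damping caused by gradient noise, and Theorem 2 says exactly when it does.

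The decoupling also suggests an algorithm. One run gives almost every source a sign, and this sign is decided by $X_0$. Independent starts therefore give each source a random codeword, even when they share the data stream. Codewords of length $O(\log n)$ distinguish all the sources.

In the following procedure, a *batch* consists of $n^2\operatorname{polylog}n$ fresh samples, of which only running averages are kept. The number $\varepsilon>0$ is a small absolute constant.

1. Estimate the covariance from one batch, and use it to whiten all later samples. On a second batch, average the matrix $G$ of (3) with $q(v)=\|v\|^2-n$. Let $\Gamma$ be the inverse of this average.
2. Run $L=\lceil128\log n\rceil$ independently started copies of the preconditioned rule up to time $T$, with $A=2$ and $\tau=\delta^2$.
3. Freeze the copies. For copy $l$, let $\widehat D_l$ be the average of $G$ over one more batch.
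4. Grow words $\sigma\in\{\pm1\}^j$ one letter at a time. Keep a word if the top eigenvalue of $\sum_{l\le j}\sigma_l\widehat D_l$, computed to within $\varepsilon L/2$, is at least $j-2\varepsilon L$. For each surviving word of length $L$, compute the top unit eigenvector. Discard it if its inner product with a vector already kept exceeds $1/2$ in absolute value.
5. Refine all kept vectors in parallel by $O(\log n)$ steps of the fixed-point rule [19]: replace $x$ by the normalized batch average of $(x^Ty)^3y-3x$.

**Theorem 3.** *Assume (1), with $C_0$ and $\kappa_0$ known, and let $\Xi$ be any invertible matrix. With probability $1-O(1/n)$, this procedure returns $n$ linear filters $w_a$ such that, after relabeling and sign changes,*
$$
\max_a\ \mathbb E\,(w_a^Ty-c_a)^2=O(1/n)
$$
*for a fresh sample $y=\Xi c$. It makes one pass over $n^2\operatorname{polylog}n$ samples and stores $O(n^2\log n)$ real numbers. It uses $O(n^2\log n)$ arithmetic operations per sample, plus $n^{7/2}\operatorname{polylog}n$ further operations in total.*

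It remains open whether a single orthogonal matrix, with pools that are refined over time, achieves the same sample size.

## Appendix: Proofs

### A.1 Conventions and tools

By orthogonal invariance we take $\Xi=I$ in Theorems 1 and 2. Put $\eta=\tau/n^2$ and $t_k=k\eta$.

Constants may depend on $A,C_0,\kappa_0$, and on $\kappa,\tau$ in Theorem 2. **They never depend on $B$.** We write $x\prec b$, or $x=O_\prec(b)$, for $|x|\le(\log n)^Cb$. Such bounds on random quantities hold outside an event of probability $n^{-A'}$, where $A'$ can be made as large as needed by increasing $C$. We may therefore take union bounds over polynomially many of them.

We write $Y=O_*(b)$ if, conditionally on the past, $\|Y\|_{L^p}\le Cp^Cb$ for all $p\ge2$. This implies $Y\prec b$. We use three standard facts.

**(T1)** If $\Phi$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P(|\Phi(S_0)-\mathbb E\Phi(S_0)|>u)\le2e^{-cnu^2/L^2}$. This is concentration on $SO(n)$ [20].

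**(T2)** A sum of scalar martingale differences that are $O_*(b_j)$ is $O_*((\sum_j b_j^2)^{1/2})$, by Burkholder's inequality. In particular, $h^Tc=O_*(\|h\|)$ and $c^TQc-\operatorname{tr}Q=O_*(\|Q\|_F)$.

**(T3)** Consider a symmetric matrix martingale with polynomially many increments, each of norm $O_*(r)$. If its predictable quadratic variation has norm at most $v^2$, then its norm is $\prec v+r$. This is the matrix Freedman inequality [21], after truncating the increments at $(\log n)^Cr$.

### A.2 The noise-free dynamics

Let $\mathcal V$ be the $+1$ eigenspace of $S_0$. For $\theta\in\mathbb R^n$, let $S[\theta]$ be the reflection with $+1$ eigenspace $e^{\operatorname{diag}\theta}\mathcal V$, and let $\psi(\theta)$ be its diagonal. Differentiating the projection onto this space gives, for $H=\operatorname{diag}h$,
$$
\partial_hS[\theta]=H-S[\theta]HS[\theta],\qquad \nabla\psi(\theta)=I-S[\theta]\circ S[\theta]. \tag{6}
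$$
Hence $\|S[\theta]-S[\theta']\|\le2\|\theta-\theta'\|_\infty$. Since the rows of a reflection are unit vectors,
$$
\|\nabla\psi(\theta)\|_{\infty\to\infty}\le2,\qquad\|\nabla\psi(\theta)-\nabla\psi(0)\|_{\infty\to\infty}\le4\|\theta\|_\infty. \tag{7}
$$

We will show that the algorithm follows $\dot\theta=\psi(\theta)$. We first construct an approximate solution of this equation. Write
$$
\mu_t=(\mu_t(m_{0,a}))_a,\qquad\vartheta_t=\int_0^t\mu_s\,ds,\qquad\rho_t=e^t/\sqrt n,\qquad W_k=S_k\circ S_k .
$$
Explicitly,
$$
\vartheta_{t,a}=\operatorname{artanh}\mu_{t,a}-\operatorname{artanh}m_{0,a},\qquad \operatorname{artanh}\mu_t(m)=\operatorname{arsinh}\frac{e^tm}{\sqrt{1-m^2}}. \tag{8}
$$
By (T1), all entries of $S_0$ are $\prec n^{-1/2}$. Thus, for $t\le T$,
$$
\|\vartheta_t\|_\infty=\int_0^t\|\mu_s\|_\infty ds\prec\rho_t,\qquad e^{\|\vartheta_t\|_\infty}\prec1. \tag{9}
$$

**Lemma 1.** *We have $\|W_0-\mathbf 1\mathbf 1^T/n\|\prec n^{-1/4}$, and $\|\psi(\vartheta_t)-\mu_t\|_\infty\prec n^{-1/4}\rho_t$ uniformly in $t\le T$.*

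*Proof.* Put $U=W_0-\mathbf 1\mathbf 1^T/n$. Its entries are $\prec1/n$, and $\|U\|\le2$. Split a unit vector as $h'+h$, where $h'$ contains the entries of modulus above $n^{-1/4}$. Then $\|h'\|_1\le n^{1/4}$, so $\|Uh'\|\prec n^{-1/4}$.

For the other part, $h^TW_0h=\operatorname{tr}(HS_0HS_0)$ is $2n^{-1/4}$-Lipschitz in $S_0$. Exchangeability and $\mathbb ES_{0,aa}^2=2/(n+2)$ give $\|\mathbb EU\|=O(1/n)$. Apply (T1) with $u=Cn^{-1/4}\sqrt{\log n}$ on a $1/n$-net of such vectors $h$, which has at most $(3n)^n$ points. This proves the first claim.

For the second claim, represent $\mathcal V$ as the column space of an $n\times n/2$ standard Gaussian matrix with rows $g_b$. Put
$$
M(\theta)=\sum_be^{2\theta_b}g_bg_b^T,\qquad M_a(\theta)=\sum_{b\ne a}e^{2\theta_b}g_bg_b^T .
$$
The eigenvalues of every $M_a(0)$ lie in $[cn,Cn]$, except with exponentially small probability. The Sherman–Morrison formula gives
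$$
\psi_a(\theta)=\tanh\big(\theta_a+\tfrac12\log g_a^TM_a(\theta)^{-1}g_a\big). \tag{10}
$$

Fix $t$. To remove the dependence of $\vartheta_t$ on $g_a$, set $m_b^{(a)}=2g_b^TM_a(0)^{-1}g_b-1$ for $b\ne a$. Again by Sherman–Morrison,
$$
|m_b^{(a)}-m_{0,b}|\le2\big(g_b^TM_a(0)^{-1}g_a\big)^2\prec1/n .
$$
The map $m_{0,b}\mapsto\vartheta_{t,b}$ in (8), with its argument clipped to $[-\frac12,\frac12]$, is odd and has Lipschitz constant $O(e^t)\prec\sqrt n$. Applying it to $m^{(a)}$ gives a vector $\vartheta^{(a)}$ that is independent of $g_a$ and within $O_\prec(n^{-1/2})$ of $\vartheta_t$ in every coordinate $b\neq a$.

By (9), the eigenvalues of $M_a(\vartheta^{(a)})/n$ and their inverses are $\prec1$. The following quantities therefore agree up to factors $1+O_\prec(n^{-1/2})$:
$$
g_a^TM_a(\vartheta_t)^{-1}g_a,\qquad g_a^TM_a(\vartheta^{(a)})^{-1}g_a,\qquad\operatorname{tr}M_a(\vartheta^{(a)})^{-1},\qquad\operatorname{tr}M(\vartheta_t)^{-1}.
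$$
The first comparison uses monotonicity of the matrix inverse, and the second uses (T2). The third uses monotonicity and a rank-one update. By (10),
$$
\psi_a(\vartheta_t)=\tanh(\vartheta_{t,a}+\gamma)+O_\prec(n^{-1/2}),
$$
where $\gamma$ does not depend on $a$ and $e^{|\gamma|}\prec1$.

Now $\sum_a\psi_a=0$. Moreover, $n^{-1}\sum_a\tanh\vartheta_{t,a}$ is an odd function of $S_0$ with Lipschitz constant $\prec1$. Since $-S_0$ has the law of $S_0$, this average is $\prec n^{-1/2}$ by (T1). The slope of $\tanh$ on the relevant interval is at least $(\log n)^{-C}$, so $\gamma\prec n^{-1/2}$. With (8), we obtain
$$
\|\psi(\vartheta_t)-\mu_t\|_\infty\prec n^{-1/2}. \tag{11}
$$
A grid of mesh $1/n$ makes this uniform in $t$. It proves the claim when $e^t\ge n^{1/4}$.

When $e^t\le n^{1/4}$, expansion of (8) together with (7) gives, coordinatewise,
$$
\psi(\vartheta_t)-\mu_t=-(e^t-1)W_0m_0+O_\prec(\rho_t^2).
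$$
Comparing this with (11) at $e^t=n^{1/4}$ shows that $\|W_0m_0\|_\infty\prec n^{-3/4}$. Substituting this bound back finishes the proof. ∎

### A.3 One step of the algorithm

For the basic rule, set $\Gamma=I/\kappa$ and $F=0$. Define
$$
p_a=\kappa_a\Gamma(I+F)e_a,\qquad p_a'=(I+F)e_a,\qquad d_{k,a}=p_a^TS_kp'_a,\qquad D_k=\operatorname{diag}d_k .
$$
Both $p_a$ and $p_a'$ are within $C\delta$ of $e_a$. For the basic rule, $d_k=m_k$.

**Lemma 2.** *In the settings of Theorems 1 and 2,*
$$
S_{k+1}=S_k+\eta\,(D_k-S_kD_kS_k-\lambda_kS_k+R_k)+N_k, \tag{12}
$$
*where $0\le\lambda_k\le C\tau$ and $\|R_k\|\le C\tau n^{-1/2}+C(\tau+\|F\|)\|d_k\|_\infty$. The $N_k$ are symmetric martingale differences, and for unit vectors $h,h'$,*
$$
\|N_k\|=O_*(\eta n^{3/2}),\qquad\|\mathbb E_kN_k^2\|\le C\eta^2n^2,\qquad h^TN_kh'=O_*(\eta\sqrt n). \tag{13}
$$
*In the setting of Theorem 2, one can instead take $\lambda_k=\tau/\tau_c$ and $\|R_k\|\le C(1+\|m_k\|^2)/n$.*

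*Proof.* Condition on the past and drop the index $k$. The antisymmetric matrix $\Omega=\eta[G,S]$ anticommutes with $S$, so the next reflection is $e^\Omega S$. Let $N$ be its deviation from its mean.

*First order.* Write $y=(I+F)c$ and $q=q(y)=c^TQc-\operatorname{tr}Q+q_0$. Here $Q$ is symmetric, $\|Q\|\le C$, $\kappa_aQ_{aa}=d_a$ and $|q_0|\le C\sqrt n$. Independence of the sources gives
$$
\mathbb E[q\,cc^T]=2Q+q_0I+D. \tag{14}
$$
For the basic rule, $\mathbb EG=2S/\kappa+D$. The vector $z$ in (3) follows the same model as $y$ with all kurtoses halved, so the preconditioned rule has $\mathbb EG=(I+F)D(I+F)^T$. In both cases
$$
\mathbb E\,\Omega S=\eta(D-SDS)+O(\eta\|F\|\|d\|_\infty).
$$

*Fluctuations.* With $w=Sy$, we have $[q\,yy^T,S]=q(yw^T-wy^T)$. By (T2), each of $q$, $y^Tw$ and $\|y\|^2-n$ is $O_*(\sqrt n)$. The same holds for $z$. Thus
$$
\|\Omega\|=O_*(\eta n^{3/2}),\qquad\|\Omega h\|=O_*(\eta n),\qquad h^T\Omega h'=O_*(\eta\sqrt n).
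$$
Since $\Omega$ is antisymmetric, $\|(e^\Omega-I)h\|\le\|\Omega h\|$. For $j\ge2$, we also have
$$
\Big|h^T\Big(e^\Omega-\sum_{i<j}\Omega^i/i!\Big)h'\Big|\le\|\Omega\|^{j-2}\|\Omega h\|\|\Omega h'\|. \tag{15}
$$
These bounds give (13). They also show that the terms of order three and higher have a mean of norm $O(\eta\tau^2n^{-1/2})$.

*Second order.* We have
$$
[q\,yy^T,S]^2=q^2\big((y^Tw)(yw^T+wy^T)-\|y\|^2(yy^T+ww^T)\big). \tag{16}
$$
Testing against unit vectors and using Hölder's inequality, its mean is $-n(Y+SYS)+O(n^{3/2})$, where $Y=\mathbb E[q^2cc^T]$.

Expand the joint cumulant of $q,q,c_ac_b$ in cumulants of the sources. For $a\ne b$ it equals
$$
8(Q^2)_{ab}+O(|Q_{ab}|+|Q_{aa}Q_{bb}|),
$$
and for $a=b$ it is $O(\sqrt n)$. Bound the off-diagonal error in the Frobenius norm, and use (14) for the term containing $q_0$. This gives
$$
Y=(\mathbb Eq^2)I+O(\sqrt n+\|d\|^2).
$$
The term in $z$ is handled identically. The cross terms between $y$ and $z$ are products of means and have norm $O(1)$. Since $\mathbb Eq^2\le Cn$ and $\|d\|^2\le 2n\|d\|_\infty$, we obtain (12).

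*The setting of Theorem 2.* Let $q_1,q_2,q_3$ be centered quadratic forms in $c$ whose matrices have bounded norm. For symmetric sources we claim
$$
\|\mathbb E[q_1q_2(cc^T-I)]\|\le C,\qquad\|\mathbb E[q_1q_2q_3\,cc^T]\|\le Cn. \tag{17}
$$
Only blocks of even size now occur in the cumulant expansion. The off-diagonal cumulant above becomes $8(Q^2)_{ab}+4Q_{ab}(\kappa_aQ_{aa}+\kappa_bQ_{bb})$, and the diagonal one is $O(1)$. Polarization gives the first bound, which also implies $\mathbb Eq_1q_2q_3=O(n)$.

For the second bound, the products of two covariances are $O(n)$ by (14). It remains to show that each joint cumulant of $q_1,q_2,q_3,c_ac_b$ is $O(1)$. In each connected term, summing over the free blocks of size two forms matrix products of bounded norm. At most one free block then remains. By parity, at least two such matrices join it to the indices $a,b$, and Cauchy–Schwarz bounds the last sum by a constant. This proves (17).

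By (17), the mean of (16) is $-2n(\mathbb Eq^2)I+O(n)$. Next,
$$
\Omega^3=-\eta^3q^3\big(\|y\|^4-(y^Tw)^2\big)(yw^T-wy^T).
$$
The middle factor is $n^2+O_*(n^{3/2})$, so (17) gives $\|\mathbb E\Omega^3\|=O(\eta^3n^3)=O(\eta/n)$. The remainder (15) with $j=4$ also has mean $O(\eta/n)$. Finally, $\mathbb Eq^2=(2n+\kappa\|m\|^2)/\kappa^2$, so $\eta n\,\mathbb Eq^2=\tau/\tau_c+O(\|m\|^2/n)$. ∎

### A.4 Proof of Theorem 1

**Step 1: reduction to $n$ variables.** Put
$$
\theta_k=\eta\sum_{j<k}d_j,\qquad\Lambda_k=\eta\sum_{j<k}\|d_j\|_\infty,\qquad Z_k=S_k-S[\theta_k].
$$
By (13), (T2) and (T3), for $t_k\le T$,
$$
\Big\|\sum_{j<k}N_j\Big\|\prec\delta,\qquad\sum_{j<k}p_a^TN_jp_a'\prec\delta n^{-1/2}.
$$
By (T1), $\|d_0-m_0\|_\infty\prec\delta n^{-1/2}$. By (6),
$$
S[\theta_{k+1}]=S[\theta_k]+\eta\big(D_k-S[\theta_k]D_kS[\theta_k]\big)+O(\eta^2). \tag{18}
$$
Subtracting (18) from (12) and summing gives
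$$
\|Z_k\|\le O_\prec(\delta)+2\eta\sum_{j<k}\|d_j\|_\infty\|Z_j\|.
$$
Hence $\|Z_k\|\prec\delta e^{2\Lambda_k}$.

The diagonal satisfies a better bound. Apply $p_a^T(\cdot)p_a'$ to (12), subtract the $(a,a)$ entry of (18), and sum. The main drifts differ by at most $C(\delta+\|Z_j\|)\|d_j\|_\infty$. The damping term is $\lambda_jd_{j,a}$, and $\|R_j\|\le C\delta(n^{-1/2}+\|d_j\|_\infty)$. Therefore
$$
\|d_k-\psi(\theta_k)\|_\infty\prec\delta\,(n^{-1/2}+\Lambda_k)\,e^{2\Lambda_k}. \tag{19}
$$

**Step 2: stability.** Abbreviate $\rho_k=\rho_{t_k}$. Let $k_*$ be the first index with $\|d_k-\mu_{t_k}\|_\infty>\min(\rho_k,1)$, and consider $k\le k_*$ with $t_k\le T$. By (9), $\Lambda_k\prec\rho_k$ and $e^{\Lambda_k}\prec1$. The right side of (19) is thus $\prec\delta\rho_k$. By Lemma 1, the error $r_k=\theta_k-\vartheta_{t_k}$ satisfies, in the maximum norm,
$$
r_{k+1}=r_k+\eta\big(\psi(\theta_k)-\psi(\vartheta_{t_k})\big)+O_\prec(\eta\delta\rho_k). \tag{20}
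$$
By (7), the difference in parentheses is $(I-W_0)r_k+O_\prec(\rho_k\|r_k\|_\infty)$.

We need the exact growth rate of the linear part. With $\eta'=\eta/(1+\eta)$,
$$
\big(I+\eta(I-W_0)\big)^j=(1+\eta)^j\Big(I-\eta'W_0\sum_{i<j}(I-\eta'W_0)^i\Big).
$$
For $t_j\le T$, Lemma 1 bounds the operator norm of each power in the sum by 2. The rows of $W_0$ have Euclidean norm $\prec n^{-1/2}$, and $\|h\|\le\sqrt n\|h\|_\infty$. So the left side has $\infty\to\infty$ norm $\prec e^{t_j}$.

Variation of constants in (20) now shows that $v_k=\|r_k\|_\infty/\rho_k$ satisfies
$$
v_k\le(\log n)^{C_1}\Big(\delta+\eta\sum_{j<k}\rho_jv_j\Big)
$$
for some constant $C_1$. Gronwall's inequality gives $v_k\prec\delta$ while $\rho_k\le(\log n)^{-C_1}$.

The time that remains until $T$ is $O(\log\log n)$. On that interval we use only that $\psi$ is 2-Lipschitz in (20), which costs a further power of $\log n$. Thus $\|r_k\|_\infty\prec\delta\rho_k$ throughout. Since $\rho_k\prec1$,
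$$
\|d_k-\mu_{t_k}\|_\infty\prec\delta\min(\rho_k,1).
$$
The implicit exponent does not depend on $B$. For large $B$, the index $k_*$ is therefore not reached by time $T$. Since $\|m_k-d_k\|_\infty\le C\delta$, (4) follows.

**Step 3: the empirical measure.** Each $(1+m_{0,a})/2$ has the law $\mathrm{Beta}(n/4,n/4)$, so $\sqrt{n/2}\,m_{0,a}$ converges in law to $\mathcal N(0,1)$. For Lipschitz $\varphi$, the average $n^{-1}\sum_a\varphi(\sqrt{n/2}\,m_{0,a})$ is $O(1)$-Lipschitz in $S_0$ and concentrates by (T1). Combining this with (4) gives the stated limit. ∎

### A.5 Proof of Theorem 2

In this proof put $\lambda=\tau/\tau_c$, $K=(\log n)^{B/10}$ and $\rho_k=e^{\max(\beta,0)t_k}/\sqrt n$. Work within the time range of the theorem, so that $\rho_k\le(\log n)^{-B}$. Stop at the first index with $\|m_k\|_\infty>K\rho_k$. Before that index, $\|R_k\|\le CK^2\rho_k^2$. Note that $m_k\perp\mathbf1$, and that $W_k$ preserves $\mathbf1^\perp$.

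**Step 1: the entries of $S_k$.** Solve (12) by variation of constants with the factor $1-\eta\lambda$. By (13) and (T2),
$$
S_k=S_k'+S_k'',\qquad\max_{a,b}|S'_{k,ab}|\prec n^{-1/2},\qquad\|S_k''\|\le CK\rho_k. \tag{21}
$$

**Step 2: $W_k$ stays small on $\mathbf 1^\perp$.** Since $\Omega$ has rank at most two, $e^\Omega-I$ is a combination of $\Omega$ and $\Omega^2$ with coefficients bounded by one. Hence
$$
\Delta:=S_{k+1}-S_k=VJV^T,\qquad V=[y,\,S_ky],\qquad\|J\|=O_*(\eta\sqrt n).
$$
For a unit vector $h\perp\mathbf1$ and $H=\operatorname{diag}h$, (T2) gives $\|V^THV\|=O_*(1+\|m_k\|)$. Consequently,
$$
\operatorname{tr}(H\Delta)=O_*\big(\eta\sqrt n(1+\|m_k\|)\big),\qquad|\mathbb E_k\,h^T(\Delta\circ\Delta)h|\le C\eta\,\frac{1+\|m_k\|^2}n. \tag{22}
$$

Now $W_{k+1}=W_k+2S_k\circ\Delta+\Delta\circ\Delta$, and the operator norm is submultiplicative for entrywise products. On $\mathbf1^\perp$, (12) and (22) therefore give
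$$
\mathbb E_kW_{k+1}=(1-2\eta\lambda)W_k+O(\eta K\rho_k).
$$
The martingale increments have norm $O_*((\log n)^C\eta\sqrt n)$. For $S_k\circ\Delta$ this follows from $S\circ(yw^T)=\operatorname{diag}(y)S\operatorname{diag}(w)$. For $\Delta\circ\Delta$ it follows by bounding the norm by $n$ times the largest entry. Variation of constants, (T3) and the first part of Lemma 1 yield
$$
\|W_k|_{\mathbf1^\perp}\|\prec n^{-1/4}+K\rho_k. \tag{23}
$$

**Step 3: the diagonal.** The diagonal of (12) is
$$
m_{k+1}=(1+\eta\beta)m_k-\eta W_km_k+\eta\operatorname{diag}R_k+\operatorname{diag}N_k .
$$
Let $\zeta_k$ solve the same recursion without the two middle terms, with $\zeta_0=m_0$. By (T2), $\|\zeta_k\|_\infty\prec\rho_k$. By (23), for large $B$,
$$
\|m_k-\zeta_k\|\le(\log n)^CK^2(n^{-1/4}+\rho_k)\sqrt n\rho_k=o(\sqrt n\rho_k). \tag{24}
$$
Thus $\|m_k\|\prec\sqrt n\rho_k$. Then (21) gives
$$
\|W_km_k\|_\infty\prec\|m_k\|/\sqrt n+K^3\rho_k^3\prec\rho_k .
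$$
Returning to the recursion, we get $\|m_k\|_\infty\prec\rho_k$. For large $B$ the stopping index is never reached. This proves (b) and the upper bound in (a).

For the lower bound, let $h=m_0/\|m_0\|$. The process $(1+\eta\beta)^{-k}h^T\zeta_k$ is a martingale. It starts at $\|m_0\|$, which is $\sqrt2+o(1)$ by (T1). By (22), its increments up to the stopping index are $O_*(K\eta\sqrt n)$, so it moves by only $O_\prec(Kn^{-1/2})$. Together with (24), this gives $\|m_k\|\ge(\sqrt2-o(1))e^{\beta t_k}$. ∎

### A.6 Proof of Theorem 3

**Whitening and averaging.** The sample covariance of $N$ observations is $\widehat C=\Xi(I+E)\Xi^T$, where $\|E\|\prec\sqrt{n/N}$ by (T3). The matrix $\widehat C^{-1/2}\Xi$ has Gram matrix $(I+E)^{-1}$. With a large enough batch, it therefore equals $(I+F)\Xi'$, where $\Xi'$ is orthogonal and $\|F\|\le n^{-1/2}$. Condition on this batch and take $\Xi'=I$.

The matrices $G$ in steps 1 and 3 satisfy $\|G\|=O_*(n^{3/2})$ and $\|\mathbb EG^2\|\le Cn^2$. By (T3), their averages are within $O_\prec(n/\sqrt N)$ of their means. In step 1 the mean is $\operatorname{diag}(\kappa_a)+O(n^{-1/2})$, by the computation in (14). A large enough batch thus gives $\|\Gamma-\Gamma_*\|\le\delta$.

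Theorem 1 now applies to each copy. Let $\nu_{a,l}=\mu_T(m_{0,a})$, computed from the start of copy $l$. A union bound over the copies gives
$$
\max_l\big\|\widehat D_l-\operatorname{diag}(\nu_{1,l},\dots,\nu_{n,l})\big\|=o(1). \tag{25}
$$

**The codewords.** The columns of the array $\nu$ are independent, and each is exchangeable. By Step 3 of A.4, the empirical law of a column converges to the uniform law on $\{\pm1\}$. Hence $\mathbb E(1-|\nu_{a,l}|)=o(1)$, and $\mathbb E\nu_{a,l}\nu_{b,l}=o(1)$ for $a\ne b$. With probability $1-O(n^{-2})$, the rows $\nu_a\in[-1,1]^L$ satisfy
$$
\sum_l(1-|\nu_{a,l}|)\le\varepsilon L,\qquad\langle\nu_a,\nu_b\rangle\le L/3\qquad\text{for all }a\ne b. \tag{26}
$$
Indeed, Chernoff's bound gives failure probability $(o(1)/\varepsilon)^{\varepsilon L}$ for each instance of the first inequality. Hoeffding's bound gives $e^{-L/32}\le n^{-4}$ for each instance of the second.

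**The read-out.** By (25), the top eigenvalue attached to a word $\sigma$ of length $j$ is
$$
j-\min_a\sum_{l\le j}|\sigma_l-\nu_{a,l}|+o(L).
$$
By (26), every prefix of every word $\operatorname{sign}(\nu_a)$ is kept. Conversely, every kept word is within $\ell_1$ distance $3\varepsilon L$ of a prefix of some $\nu_a$. It then differs from the signs of that prefix in at most $3\varepsilon L$ places. For small $\varepsilon\le1/20$, at most $n^{3/2}$ words of each length are kept.

Suppose a kept word of length $L$ is close to $\nu_a$ in this sense. Then
$$
\langle\sigma,\nu_a\rangle\ge(1-3\varepsilon)L,\qquad\langle\sigma,\nu_b\rangle\le(\tfrac13+3\varepsilon)L\quad(b\ne a).
$$
The gap is at least $L/3$, so by (25) the top eigenvector is within $o(1)$ of $\pm e_a$. After duplicates are discarded, exactly one vector remains for each source.

Each eigenvalue or eigenvector is computed to the required accuracy, with high probability, by $O(\log n)$ power iterations from a random vector, after adding $2LI$ to the matrix. The total cost is $n^{7/2}\operatorname{polylog}n$.

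**Refinement.** For a unit vector $x$,
$$
\mathbb E[(x^Ty)^3y]-3x=\sum_b\kappa_bx_b^3e_b+O(n^{-1/2}).
$$
By (T2) applied to each coordinate, a fresh batch estimates this vector to within $n^{-1/2}$. If $x$ is at a small distance $r$ from $\pm e_a$, the next iterate is therefore at distance at most $C(r^3+n^{-1/2})$ from $\pm e_a$. After $O(\log n)$ steps, all $n$ vectors $x_a$ have error $O(n^{-1/2})$, and the filters $w_a=\widehat C^{-1/2}x_a$ have the stated accuracy.

Step 2 uses $O(n^2T/\tau)$ samples, and the other steps use $O(\log n)$ batches. At any time the procedure stores $O(L)$ matrices and the list of words, and it updates each matrix in $O(n^2)$ operations per sample. ∎
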